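\documentclass[12pt,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,bm,cite}
\newtheorem{thm}{\textbf{Theorem}}
\newtheorem{lma}{\textbf{Lemma}}
\newtheorem{prop}{\textbf{Proposition}}
\newtheorem{rmk}{\textbf{Remark}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\bTh}{\bm{\Theta}}
\newcommand{\bth}{\bm{\theta}}
\newcommand{\bS}{\mathbf{S}}
\newcommand{\bX}{\mathbf{X}}
\newcommand{\Popt}{P^{\mathrm{opt}}}

\begin{document}
\title{A Short Proof of the Power-Delay Tradeoff for Multi-User Mobile-Edge Computing Systems}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
In mobile-edge computing (MEC), power can be saved by letting tasks wait. Mao, Zhang, Song and Letaief quantified this tradeoff for an online algorithm with control parameter $V$ and for its delay-improved version. Their model has i.i.d.\ system states, bounded arrivals, channel gains of finite mean and initially empty buffers, and each per-slot problem is solved exactly. If the buffers can be made mean rate stable, both algorithms make them so, with average power within $C/V$ of the optimum. Under a Slater condition, the average queue length is $O(V)$. In this paper, we give a short, self-contained proof of their theorem with the same constants. The original proof passes through an auxiliary queueing system and a quoted theorem on near-optimal stationary randomized policies. We replace both by one sample-path inequality, which telescopes to weak duality for the physical buffers. No convexity argument is needed.
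\end{abstract}

\section{Introduction}
\emph{Mobile-edge computing} (MEC) lets a mobile device either execute its tasks or send them over a fading channel to a nearby server. Slowing the processors and waiting for good channels save power, but lengthen the task queues. Mao, Zhang, Song and Letaief \cite{Mao17} designed an online algorithm that manages the radio and computational resources of a multi-user system jointly. Their main result \cite[Theorem 1]{Mao17} is an $[O(1/V),O(V)]$ tradeoff between power and delay. The difficulty is to compare the algorithm with an arbitrary stabilizing policy, which has its own queues and may use its whole history.

\subsection{Related Works}
The standard approach is Lyapunov optimization \cite{Neely10}, which grew out of the backpressure method \cite{TE92}. It first replaces the competing policy by a stationary randomized one \cite[Theorem 4.5]{Neely10}. One way to build that policy is to sample a random slot and take the conditional law of the action given the state \cite[Lemma 2 and Theorem 6]{NeelyCap}. The shortest account of this approach that we know, \cite[Section II]{Neely14}, works with the closure of the convex set of achievable expectations. It quotes from \cite{Neely10} that optimizing over this set gives the optimal cost.

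A further step is taken in \cite{Mao17}, because a device with too few tasks transmits dummy bits, which the server discards. An auxiliary system that queues the dummy bits is introduced and shown, by two policy constructions, to have the same optimum \cite[Lemma 4]{Mao17}. The stationary-policy theorem is then quoted for that system \cite[Lemma 5]{Mao17}.

The closest earlier argument is that of Huang and Neely \cite{HN10}, for Markov states on a countable space. They identify the minimized drift bound with a dual function, and bound this function both by $V$ times the optimal cost and through the Slater condition. We follow their outline. However, they deduce the first bound \cite[Corollary 1]{HN10} from a strong duality theorem, whose proof uses a convexified problem and Carath\'eodory's theorem. The dual treatment in \cite{CLG17} also starts from the stationary-policy theorem. The idea that weak duality alone suffices appears in online allocation, where Balseiro, Lu and Mirrokni \cite[Proposition 1 and Theorem 1]{BLM} use it for finite-horizon problems with fixed budgets.

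\subsection{Contributions}
The theorem belongs to \cite{Mao17}, and neither the quadratic drift bound nor weak duality is new. Our contribution is a shorter route to the theorem.
\begin{itemize}
\item We show that, for fixed queue weights, the optimal value of the per-slot problem is at most the \emph{linear} drift-plus-penalty of any policy, on every sample path (Lemma \ref{lin}). The proof switches off some transmitters. Summing over time completes the comparison with the optimum. The auxiliary system, the construction of a stationary policy and strong duality are all avoided.
\item We deduce all three parts of \cite[Theorem 1]{Mao17}, for both algorithms and with the original constants, from one telescoping sum. None of the results cited above is invoked. The drift bound is proved here, as is the induction for the delay-improved mechanism that \cite{Mao17} omits.
\end{itemize}

\subsection{Organization}
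Sections II and III recall the model and the optimization problem. Section IV describes the two algorithms. Section V contains the key inequality and the theorem, and Section VI concludes. The drift calculation and the final summation are in the Appendix.

\section{System Model}
We use the model of \cite{Mao17}, with $N$ devices indexed by $i$, a server with $M$ cores indexed by $m$, and slots $t=0,1,\ldots$ of length $\tau$. In slot $t$, device $i$ receives $A_i(t)\in[0,A_{i,\max}]$ bits of tasks, with mean $\lambda_i$. Its channel power gain is $\Gamma_i(t)\ge0$, with finite mean $\overline{\Gamma}_i$. The system states $\bS(t)\triangleq(A_i(t),\Gamma_i(t))_{i\le N}$ are i.i.d.\ over slots. We write $[y]^+\triangleq\max\{y,0\}$ and drop the argument $t$ when it is clear.

\subsection{Local and MEC Server Execution Models}
An \emph{operation} $\bX=[\mathbf{f},\mathbf{p}_{\rm tx},\bm{\alpha},\mathbf{f}_C,\mathbf{D}_s]$ specifies the device frequencies, transmit powers, bandwidth shares, core frequencies, and the bits served for each device at the server. It lies in the compact set $\mathcal{X}$ defined by
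\begin{gather*}
0\le f_i\le f_{i,\max},\qquad 0\le p_{{\rm tx},i}\le p_{i,\max},\qquad \alpha_i\ge\epsilon_A,\qquad \sum_i\alpha_i\le1,\\
0\le f_{C,m}\le f_{C_m,\max},\qquad D_{s,i}\ge0,\qquad \sum_iL_iD_{s,i}\le\tau\sum_mf_{C,m}.
\end{gather*}
Here $\epsilon_A\in(0,1/N)$, and $L_i>0$ is the number of cycles needed per bit. With bandwidth $\omega$ and noise density $N_0$, the amounts that device $i$ can execute and offload in a slot are
\[
D_{l,i}=\frac{\tau f_i}{L_i},\qquad
D_{r,i}=\alpha_i\omega\tau\log_2\Big(1+\frac{\Gamma_i\,p_{{\rm tx},i}}{\alpha_iN_0\omega}\Big).
\]
The weighted sum power, whose coefficients are nonnegative constants, is
\[
P_\Sigma=\sum_iw_i\big(p_{{\rm tx},i}+\kappa_{{\rm mob},i}f_i^3\big)+w_{N+1}\sum_m\kappa_{{\rm ser},m}f_{C,m}^3 .
\]

\subsection{Task Queueing Model}
Device $i$ has a local buffer $Q_i$ and a buffer $T_i$ at the server. Put $\bTh(t)\triangleq[\mathbf{Q}(t),\mathbf{T}(t)]$, with $\bTh(0)=\mathbf{0}$. Of the $D_{r,i}$ transmitted bits, only $R_i\triangleq\min\{[Q_i-D_{l,i}]^+,D_{r,i}\}$ carry tasks. With all right-hand sides evaluated in slot $t$,
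\begin{align}
Q_i(t+1)&=[Q_i-D_{l,i}-D_{r,i}]^++A_i=[Q_i-D_{l,i}]^+-R_i+A_i,\label{Q}\\
T_i(t+1)&=[T_i-D_{s,i}]^++R_i.\label{T}
\end{align}
Adding these equations shows that $Q_i(t)+T_i(t)\le tA_{i,\max}$.

\section{Problem Formulation}
\subsection{Performance Metrics}
A \emph{policy} chooses $\bX(t)\in\mathcal{X}$ as a measurable function of $\bS(0),\ldots,\bS(t)$ and an independent random seed. In particular, $\bTh(t)$ is independent of $\bS(t)$. The average power and the average sum queue length over $n$ slots are
\[
\overline{P}_n\triangleq\frac1n\sum_{t<n}\E[P_\Sigma(t)],\qquad
\overline{q}_n\triangleq\frac1n\sum_{t<n}\E\|\bTh(t)\|_1 .
\]
The second quantity measures delay through Little's law.

\subsection{Average Weighted Sum Power Consumption Minimization}
Call a policy \emph{stable} if all its buffers are mean rate stable, i.e., $\E[\bTh(n)]/n\to\mathbf{0}$. The problem named $\mathbf{P_2}$ in \cite{Mao17} is
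\begin{equation}
\mathbf{P_2}:\qquad\Popt\triangleq\inf_{\text{stable policies}}\ \liminf_{n\to\infty}\overline{P}_n.\label{opt}
\end{equation}
It is \emph{feasible} if a stable policy exists. In \cite{Mao17}, time averages are written as limits and presumed to converge. We do not presume this. The choice of $\liminf$ does not affect the value of $\Popt$ (Remark \ref{conv}).

\section{Online Joint Radio and Computational Resource Management Algorithm}
\subsection{The Lyapunov Optimization-Based Online Algorithm}
Fix $V>0$. For a weight vector $\bth=[\mathbf{q},\mathbf{u}]\in\mathbb{R}_+^{2N}$, let
\begin{equation}
F(\bth,\bS,\bX)\triangleq VP_\Sigma+\sum_i\big[q_i(A_i-D_{l,i})-u_iD_{s,i}-(q_i-u_i)D_{r,i}\big].\label{F}
\end{equation}
The \emph{basic algorithm} \cite[Algorithm 1]{Mao17} chooses $\bX(t)$ to minimize $F(\bTh(t),\bS(t),\cdot)$ over $\mathcal{X}$, with ties broken measurably. (The objective in \cite{Mao17} omits $\sum_iq_iA_i$, which does not depend on $\bX$.) Define the per-slot optimal value and its mean, the dual function, by
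\[
h(\bth,\bS)\triangleq\min_{\bX\in\mathcal{X}}F(\bth,\bS,\bX),\qquad g(\bth)\triangleq\E[h(\bth,\bS(0))].
\]
Since $F$ is continuous and $\mathcal{X}$ is compact, $h$ is continuous. Also, $|F|$ is at most a constant times $(1+\|\bth\|_1)(1+\sum_i\Gamma_i)$, so all expectations of $F$, $h$ and $g$ below are finite.

Let $\ell(t)\triangleq\frac12\E\|\bTh(t)\|_2^2$. With $\eta_i\triangleq2\tau^2\overline{\Gamma}_ip_{i,\max}/(N_0\ln2)$, the constant of \cite[Appendix A]{Mao17} is
\begin{equation}
C\triangleq\frac12\sum_i\bigg[A_{i,\max}^2+\Big(\frac{\tau\sum_mf_{C_m,\max}}{L_i}\Big)^2+\Big(\frac{\tau f_{i,\max}}{L_i}\Big)^2+\eta_i\Big(\frac{f_{i,\max}}{L_i}+\frac{2\omega}{\ln2}\Big)\bigg].\label{C}
\end{equation}
The next lemma is the usual drift bound, written in the dual form of \cite{HN10}.

\begin{lma}\label{quad}
If a policy minimizes $F(\bTh(t),\bS(t),\cdot)$ in slot $t$, then
\[
\ell(t+1)-\ell(t)+V\E[P_\Sigma(t)]\le C+\E[g(\bTh(t))].
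\]
\end{lma}
\begin{IEEEproof}
See Appendix A.
\end{IEEEproof}

\subsection{The Delay-Improved Mechanism}
Order the devices by decreasing $T_i/L_i$, breaking ties by index, and let $j$ be the first. Let $K=\tau\sum_mf_{C,m}$ be the number of server cycles chosen by the basic algorithm. Since $\sum_iT_iD_{s,i}\le KT_j/L_j$, it is optimal to give all $K$ cycles to $j$. This is the minimizer used in \cite{Mao17}, and we use it in this subsection.

The \emph{delay-improved algorithm} \cite[Algorithm 3]{Mao17} runs the basic algorithm on virtual buffers $[\mathbf{Q},\mathbf{T}]$. It applies the same operation to the actual buffers $[\tilde{\mathbf{Q}},\tilde{\mathbf{T}}]$, except that it redistributes the $K$ cycles. In the above order, each device receives the cycles needed to empty its actual server buffer, or all remaining cycles if these are fewer. Any surplus goes to the last device. Denote the resulting schedule by $\tilde{\mathbf{D}}_s$.

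\begin{prop}\label{delay}
The two algorithms use the same power in every slot, and $\tilde Q_i(t)=Q_i(t)$ and $\tilde T_i(t)\le T_i(t)$ for all $i$ and $t$.
\end{prop}
\begin{IEEEproof}
The schedule enters neither $P_\Sigma$ nor \eqref{Q}, so the powers, the local buffers and the amounts $R_i$ agree. We have $\tilde D_{s,i}\ge\min\{D_{s,i},\tilde T_i\}$ for every $i$, because $j$ is served first and $D_{s,i}=0$ for $i\ne j$. Hence $\tilde T_i\le T_i$ implies
\[
[\tilde T_i-\tilde D_{s,i}]^+\le[\tilde T_i-D_{s,i}]^+\le[T_i-D_{s,i}]^+ .
\]
Adding $R_i$ gives $\tilde T_i(t+1)\le T_i(t+1)$. All buffers start empty, so the claim follows by induction.
\end{IEEEproof}

\section{Performance Analysis}
In view of Lemma \ref{quad}, what we need is an upper bound on $g$. To obtain it, we hold the weights $\bth$ fixed while a competing policy runs.

\begin{lma}\label{lin}
Fix $\bth=[\mathbf{q},\mathbf{u}]\in\mathbb{R}_+^{2N}$. Under any policy, in every slot and on every sample path,
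\begin{equation}
h(\bth,\bS(t))\le VP_\Sigma(t)+\bth\cdot\big(\bTh(t+1)-\bTh(t)\big).\label{key}
\end{equation}
Consequently, if $\mathbf{P_2}$ is feasible, then $g(\bth)\le V\Popt$.
\end{lma}
\begin{IEEEproof}
Obtain $\hat{\bX}\in\mathcal{X}$ from $\bX(t)$ by setting $p_{{\rm tx},i}=0$ whenever $q_i\le u_i$. This does not increase the power. It gives $\hat D_{r,i}=0\le R_i$ if $q_i\le u_i$, and $\hat D_{r,i}=D_{r,i}\ge R_i$ otherwise. In both cases $(q_i-u_i)\hat D_{r,i}\ge(q_i-u_i)R_i$, so
\[
h(\bth,\bS(t))\le F(\bth,\bS(t),\hat{\bX})\le VP_\Sigma(t)+\sum_i\big[q_i(A_i-D_{l,i}-R_i)+u_i(R_i-D_{s,i})\big].
\]
By \eqref{Q}, \eqref{T} and $[y]^+\ge y$, the coefficients of $q_i$ and $u_i$ are at most $Q_i(t+1)-Q_i(t)$ and $T_i(t+1)-T_i(t)$, respectively. This proves \eqref{key}.

Now take expectations in \eqref{key} and average over $t<n$:
\[
g(\bth)\le V\overline{P}_n+\bth\cdot\E[\bTh(n)]/n .
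\]
For a stable policy the last term tends to zero. Take the lower limit in $n$, and then the infimum over stable policies.
\end{IEEEproof}

The conclusion $g\le V\Popt$ concerns a deterministic function and holds at every point. It may therefore be evaluated at the random queue lengths of the algorithm, which leads to the main theorem of \cite{Mao17}.

\begin{thm}\label{main}
In the model of Section II, let $\mathbf{P_2}$ be feasible and let $V>0$. The basic algorithm and the delay-improved algorithm both have the following properties.
\begin{enumerate}
\item For every $n\ge1$, $\overline{P}_n\le\Popt+C/V$.
\item All buffers are mean rate stable.
\item Suppose that, for some $\epsilon>0$, a stationary randomized policy with operations in $\mathcal{X}$ satisfies the Slater conditions
\begin{equation}
\E[P_\Sigma]=\Psi(\epsilon),\qquad\lambda_i\le\E[D_{l,i}+D_{r,i}]-\epsilon,\qquad\E[D_{r,i}]\le\E[D_{s,i}]-\epsilon\label{slater}
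\end{equation}
for all $i$. Then
\[
\limsup_{n\to\infty}\overline{q}_n\le\frac{C+V\big(\Psi(\epsilon)-\Popt\big)}{\epsilon}.
\]
\end{enumerate}
\end{thm}
\begin{IEEEproof}
See Appendix B.
\end{IEEEproof}

\begin{rmk}
Lemma \ref{lin} takes the place of Lemmas 4 and 5 of \cite{Mao17} and of \cite[Theorem 4.5]{Neely10}. Its two ingredients are familiar. Silencing a link with $q_i\le u_i$ is the backpressure rule \cite{TE92}, which \cite[Lemma 2]{Mao17} uses to solve the per-slot problem. Applied to the competitor instead, it disposes of the dummy bits. Telescoping the queue increments is the usual way to obtain necessary conditions for stability \cite[Theorem 3]{NeelyCap}. The saving comes from letting $\hat{\bX}$ depend on $\bth$ and on the competitor's history. It is only a test point in a minimum, so it need not be stationary or stabilize anything.
\end{rmk}

\begin{rmk}\label{conv}
The value of a feasible $\mathbf{P_2}$ is unchanged if \eqref{opt} uses $\limsup$, or admits only policies for which $\overline{P}_n$ converges. This fact is not used in the proof of Theorem \ref{main}. To check it, we borrow the variable-$V$ idea of \cite[Chapter 4]{Neely10} and run the basic algorithm with $V_t=\sqrt{t+1}$ in slot $t$. Lemmas \ref{quad} and \ref{lin} with $V=V_t$, together with $V_{t+1}\ge V_t$, give
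\[
\frac{\ell(t+1)}{V_{t+1}}-\frac{\ell(t)}{V_t}+\E[P_\Sigma(t)]\le\Popt+\frac{C}{V_t}.
\]
Summing yields $\ell(n)/V_n+n\overline{P}_n\le n\Popt+2C\sqrt n$. Thus $\ell(n)=o(n^2)$, so this policy is stable, and $\limsup_n\overline{P}_n\le\Popt$. By \eqref{opt}, its average power converges to $\Popt$.
\end{rmk}

\section{Conclusions}
We reproved the power-delay tradeoff of \cite{Mao17} under its original assumptions and with its original constants. The per-slot optimal value bounds the quadratic drift-plus-penalty of the algorithm from above, in expectation and up to $C$. It also bounds the linear drift-plus-penalty of every policy from below. Both drifts telescope, and the theorem follows. The first bound uses the independence of the states, so correlated channels would need a further argument, such as the multi-slot drift of \cite{HN10}.

\appendix
\subsection{Proof for Lemma \ref{quad}}
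For $y,a,b\ge0$,
\[
([y-b]^++a)^2\le(y-b)^2+2ay+a^2=y^2+2y(a-b)+a^2+b^2 .
\]
Apply this to \eqref{Q} with $(y,a,b)=(Q_i,A_i,D_{l,i}+D_{r,i})$. Since $R_i\le D_{r,i}$, it also applies to \eqref{T} with $(y,a,b)=(T_i,D_{r,i},D_{s,i})$. Summing over $i$, halving and adding $VP_\Sigma(t)$ gives
\begin{equation}
\begin{split}
\tfrac12\|\bTh(t+1)\|_2^2-\tfrac12\|\bTh(t)\|_2^2&+VP_\Sigma(t)\le F(\bTh(t),\bS(t),\bX(t))\\
&+\tfrac12\sum_i\big[A_i^2+D_{s,i}^2+D_{l,i}^2+2D_{l,i}D_{r,i}+2D_{r,i}^2\big].
\end{split}\label{drift}
\end{equation}
The first term on the right equals $h(\bTh(t),\bS(t))$. Its mean is $\E[g(\bTh(t))]$, because $\bS(t)$ is independent of $\bTh(t)$ and distributed as $\bS(0)$.

For the second term, $e^y\ge1+y+y^2/2$ for $y\ge0$ gives $\ln(1+z)\le z$ and $\ln^2(1+z)\le2z$ for $z\ge0$. As $\alpha_i\le1$ and $p_{{\rm tx},i}\le p_{i,\max}$, it follows that
\[
\E[D_{r,i}]\le\frac{\eta_i}{2\tau},\qquad\E[D_{r,i}^2]\le\frac{\omega\eta_i}{\ln2}.
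\]
Moreover, $A_i\le A_{i,\max}$, $D_{s,i}\le\tau\sum_mf_{C_m,\max}/L_i$ and $D_{l,i}\le\tau f_{i,\max}/L_i$. Comparing term by term with \eqref{C}, the second term has mean at most $C$. Taking expectations in \eqref{drift} proves the lemma.

\subsection{Proof for Theorem \ref{main}}
By Proposition \ref{delay}, it suffices to treat the basic algorithm. Suppose that constants $a$ and $b$ satisfy $g(\bth)\le Va-b\|\bth\|_1$ on $\mathbb{R}_+^{2N}$. Averaging Lemma \ref{quad} over $t<n$ and using $\ell(0)=0$, we get
\begin{equation}
\frac{\ell(n)}{n}+V\overline{P}_n+b\,\overline{q}_n\le C+Va.\label{master}
\end{equation}

By Lemma \ref{lin}, we may take $(a,b)=(\Popt,0)$. Dropping $\ell(n)\ge0$ from \eqref{master} proves part 1. Dropping $\overline{P}_n\ge0$ instead gives
\[
\E\|\bTh(n)\|_2\le\sqrt{2\ell(n)}\le\sqrt{2n(C+V\Popt)}=o(n),
\]
which proves part 2.

For part 3, let $\bX'$ be the operation of the Slater policy in slot $0$. By \eqref{F} and \eqref{slater}, for every $\bth\in\mathbb{R}_+^{2N}$,
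\[
g(\bth)\le\E[F(\bth,\bS(0),\bX')]\le V\Psi(\epsilon)-\epsilon\|\bth\|_1 .
\]
So we may take $(a,b)=(\Psi(\epsilon),\epsilon)$, and \eqref{master} gives $\epsilon\,\overline{q}_n\le C+V(\Psi(\epsilon)-\overline{P}_n)$. The algorithm is stable by part 2, so $\liminf_n\overline{P}_n\ge\Popt$ by \eqref{opt}. Taking the upper limit in $n$ proves part 3.

\begin{thebibliography}{9}
\bibitem{Mao17} Y. Mao, J. Zhang, S. H. Song, and K. B. Letaief, ``Stochastic joint radio and computational resource management for multi-user mobile-edge computing systems,'' arXiv:1702.00892, 2017.
\bibitem{Neely10} M. J. Neely, \emph{Stochastic Network Optimization with Application to Communication and Queueing Systems}. Morgan \& Claypool, 2010.
\bibitem{TE92} L. Tassiulas and A. Ephremides, ``Stability properties of constrained queueing systems and scheduling policies for maximum throughput in multihop radio networks,'' \emph{IEEE Trans. Autom. Control}, vol. 37, no. 12, pp. 1936--1948, 1992.
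\bibitem{NeelyCap} M. J. Neely, ``Stability and capacity regions for discrete time queueing networks,'' arXiv:1003.3396, 2010.
\bibitem{Neely14} M. J. Neely, ``A simple convergence time analysis of drift-plus-penalty for stochastic optimization and convex programs,'' arXiv:1412.0791, 2014.
\bibitem{HN10} L. Huang and M. J. Neely, ``Max-Weight achieves the exact $[O(1/V),O(V)]$ utility-delay tradeoff under Markov dynamics,'' arXiv:1008.0200, 2010.
\bibitem{CLG17} T. Chen, Q. Ling, and G. B. Giannakis, ``Learn-and-adapt stochastic dual gradients for network resource allocation,'' arXiv:1703.01673, 2017.
\bibitem{BLM} S. Balseiro, H. Lu, and V. Mirrokni, ``The best of many worlds: Dual mirror descent for online allocation problems,'' arXiv:2011.10124, 2020.
\end{thebibliography}
\end{document}
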